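\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}

\title{Controlled Diffusions with a Bounded Borel Reward:\\
Characterization of the Value in Dimension One and\\
Dependence on the Filtration in Higher Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

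\begin{document}
\maketitle

\begin{abstract}
We consider the strong formulation of a mixed control/stopping problem for a diffusion under an $\cE^f$-expectation. The coefficients are Lipschitz, the control set is compact, and the rewards are bounded. The terminal reward is Borel and dominates the obstacle.
We first prove that, in dimension one, the value function is the supremum of the upper semicontinuous viscosity subsolutions of the Hamilton-Jacobi-Bellman variational inequality. No ellipticity or convexity is assumed. In dimension two, or in dimension one with jumps, the equation does not even determine the upper semicontinuous envelope of the value.
We then construct a problem in $\R^5$, with smooth coefficients and a compact target, whose weak value is close to $1$ on an open set, while its value on \emph{every} separable filtered probability space is $0$ almost everywhere on this set, however the controls are parametrized or relaxed.
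\end{abstract}

\bigskip
\textbf{Key-words:} Markovian stochastic control, mixed control/stopping, Borel reward, strong and weak formulations, Hamilton-Jacobi-Bellman variational inequality, $\cE^f$-expectation, spider martingale.

\section{Introduction}

In its simplest form, a stochastic control problem with horizon $T$ consists in computing
\begin{equation}\label{mayer}
u(t,x)=\sup_{\alpha}\E[g(X_T)],\qquad dX_s=b(s,X_s,\alpha_s)ds+\sigma(s,X_s,\alpha_s)dW_s,\quad X_t=x.
\end{equation}
In the \emph{strong} formulation, the controls are adapted to the Brownian filtration. In the \emph{weak} formulation, the filtered probability space is part of the control. When the coefficients are Lipschitz and $g$ is continuous, this choice is immaterial. Both values equal the unique viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation, and so does the value obtained with relaxed controls (see \cite{ENJ,ET}).

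For deterministic control, much of this survives when $g$ is only upper semicontinuous (u.s.c.). By the results of Barles and Perthame (1987) in \cite{BP} and of Barron and Jensen (1991) in \cite{BJ}, the u.s.c.\ envelope $u^*$ of $u$ is the greatest subsolution of the HJB equation, and also its unique u.s.c.\ solution in a suitable sense. This holds in every dimension.

In the stochastic case, Bouchard and Touzi (2011) introduced in \cite{BT} a weak dynamic programming principle adapted to irregular rewards. Dumitrescu, Quenez and Sulem extended it in \cite{DQS} to mixed control/stopping problems for a real-valued jump diffusion, with a nonlinear expectation and a Borel reward $g$. They work in the strong formulation and prove that $u^*$ is a subsolution and that the lower envelope $u_*$ is a supersolution. These two properties do not identify $u$. They ask in \cite[Remark 4.5]{DQS} whether the deterministic characterization of $u^*$ has a stochastic analogue.

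The uniqueness statement cannot be kept word for word, even for the heat equation (Remark \ref{heat}). The question is therefore whether the equation determines the value, and whether this value is the greatest subsolution. We obtain three results.

\begin{enumerate}
\item \emph{For diffusions in dimension one, the answer is yes} (Theorem \ref{main1}). We assume Lipschitz coefficients, a compact control set, bounded rewards, and a Borel terminal reward which dominates the obstacle. Then $u$ itself is the supremum of the u.s.c.\ subsolutions. If $g$ is u.s.c., then $u=u^*$ is the greatest subsolution. The volatility may be controlled and may vanish on an arbitrary closed set, and neither the control system nor the driver has to be convex.

\item \emph{This range is sharp} (Proposition \ref{sharp}). In dimension two, or in dimension one with one Poisson process, two problems with the same equation and the same u.s.c.\ reward can have different envelopes $u^*$.

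\item \emph{In general, neither relaxing the controls nor enlarging the filtration within a separable space repairs this} (Theorem \ref{main2}). We construct a problem \eqref{mayer} in $\R^5$, with smooth coefficients and with $g$ the indicator of a compact set, whose weak value is close to $1$ on an open set $U$. On any separable filtered probability space, and for any control system having the same HJB equation, the value is $0$ on $U$ outside countably many hyperplanes. In a Brownian filtration, it is $0$ on all of $U$.
\end{enumerate}
The third result applies to every Polish space equipped with a Borel probability and any filtration. Thus the weak value function need not be the strong value function of any model of the usual kind.

The equivalence between formulations proved by El Karoui and Tan (2013) in \cite{ET} rests on approximating controls, which requires a reward that is \emph{lower} semicontinuous. For u.s.c.\ rewards, El Karoui, Nguyen and Jeanblanc-Picqu\'e (1987) in \cite{ENJ} and Goreac and Serea (2011) in \cite{GS} study the relaxed value, and the weak value under a convexity condition. Counterexamples without convexity are given in \cite{GS}. Krylov (2014) proves in \cite{K} that values do not depend on the probability space in a uniformly nondegenerate setting. In the examples of Wang and Zhang \cite{WZ} and of Cox and Robinson \cite{CR}, the optimal feedback equation has no strong solution, but the strong and weak values still agree. Hoover and Keisler (1984) construct in \cite{HK} saturated spaces on which all weak solutions can be realized. These spaces are not separable, and our third result shows that a single smooth control problem can already force this.

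The proof of the first result chains local steps, as in viability theory \cite{AD}. The main point is to produce a step from a point where all the volatilities vanish. We show that either there is an optimal noiseless path, which can be joined exactly, or nearly optimal paths must reach the region where the candidate value is continuous. The third result builds on the theorem of Tsirelson (1997) on triple points \cite{T1} and on its proof by Barlow, \'Emery, Knight, Song and Yor (1998) in \cite{BEKSY}. We exhibit a continuum of martingales on a tripod which stay apart in $L^1$ however they are placed in a common filtration. The idea of obtaining a continuum of inequivalent objects by varying a Bessel index appears in \cite{T2}, for product systems.

Section \ref{s2} sets up the problem and recalls the Lipschitz case. Section \ref{s3} contains the first two results and Section \ref{s4} the third. Two technical lemmas are proved in the Appendix.

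\section{Formulation of the problem}\label{s2}

Let $W$ be a $k$-dimensional Brownian motion and let $\bA$ be a compact metric space. For $t\in[0,T]$, consider the augmented filtration of $(W_s-W_t)_{s\ge t}$. We denote by $\cA_t$ the set of its progressive $\bA$-valued processes and by $\cT_t$ the set of its stopping times with values in $[t,T]$.

\begin{assumption}\label{H}
The functions $b(t,x,a)\in\R^d$, $\sigma(t,x,a)\in\R^{d\times k}$, $f(t,x,a,y,z)\in\R$ and $h(t,x)\in\R$ are continuous, and Lipschitz in $(x,y,z)\in\R^d\times\R\times\R^k$ uniformly in $(t,a)\in[0,T]\times\bA$. The functions $f(\cdot,0,0)$ and $h$ are bounded.
\end{assumption}

A \emph{reward} is a bounded Borel function $g$ on $\R^d$ with $g\ge h(T,\cdot)$. Given $(t,x)$ and $\alpha\in\cA_t$, let $X$ solve the equation in \eqref{mayer}. For $\theta\in\cT_t$ and a square integrable $\xi$ which is measurable at time $\theta$, we set $\cE^\alpha_{s,\theta}[\xi]:=Y_s$, where
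\begin{equation}\label{bsde}
dY_s=-f(s,X_s,\alpha_s,Y_s,Z_s)ds+Z_s\cdot dW_s\quad\text{on }[t,\theta],\qquad Y_\theta=\xi .
\end{equation}
We write $\cE^{\alpha,\ve}$ when $f$ is replaced by $f+\ve$. The value function is
\[
u[g](t,x):=\sup_{\alpha\in\cA_t}\sup_{\tau\in\cT_t}\cE^\alpha_{t,\tau}\big[h(\tau,X_\tau)\one_{\tau<T}+g(X_T)\one_{\tau=T}\big].
\]
The associated variational inequality, understood in the viscosity sense, is
\begin{equation}\label{vi}
\min\big(v-h,\,-\partial_tv-H(t,x,v,Dv,D^2v)\big)=0\quad\text{on }[0,T)\times\R^d,
\end{equation}
where $H(t,x,y,p,Q):=\sup_{a\in\bA}\{\frac12\mathrm{tr}(\sigma\sigma^\top Q)+b\cdot p+f(t,x,a,y,\sigma^\top p)\}$. We define
\[
V[g]:=\sup\{v:\ v\text{ is a bounded u.s.c.\ function on }[0,T]\times\R^d,\text{ a subsolution of \eqref{vi}, and }v(T,\cdot)\le g\}.
\]
This function depends only on $H$, $h$ and $g$.

We shall use the linearization of backward equations (see \cite{EPQ}). Let $Y$ follow the dynamics \eqref{bsde}. Let $Y'$ follow the same dynamics with an extra term $-dK$, where $K$ is continuous, nondecreasing and square integrable, and $K_t=0$. There is a positive continuous process $\Gamma$ with $\Gamma_t=1$ such that
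\begin{equation}\label{lin}
\Gamma(Y'-Y)+\int_t^\cdot\Gamma\,dK\quad\text{is a martingale on }[t,\theta].
\end{equation}
The moments of $\sup\Gamma$ and $\sup\Gamma^{-1}$ are bounded in terms of $T$ and the Lipschitz constant of $f$. Hence $\cE^\alpha$ is monotone and, for some constants $c,C>0$,
\begin{gather}
|\cE^\alpha_{t,\theta}[\xi]-\cE^\alpha_{t,\theta}[\xi']|\le C\|\xi-\xi'\|_{L^2},\label{L2}\\
c\,\ve\,(\E\theta-t)^2\le\cE^{\alpha,\ve}_{t,\theta}[\xi]-\cE^\alpha_{t,\theta}[\xi]\le C\ve.\label{gain}
\end{gather}
Indeed, the difference in \eqref{gain} equals $\ve\E\int_t^\theta\Gamma ds$, and the lower bound follows from the Cauchy-Schwarz inequality.

We speak of the \emph{Mayer case} when $f=0$ and $h$ is a constant smaller than $\inf g$. The obstacle is then inactive and we recover \eqref{mayer}. In this case we also define a value on an arbitrary \emph{basis} $\bB=(\Omega,\mathcal G,(\mathcal G_s),P)$, that is, a filtered probability space satisfying the usual conditions. Let $\mathbf C(t,x)$ be the convex hull of $\{(b,\sigma\sigma^\top)(t,x,a):a\in\bA\}$.

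\begin{definition}\label{adm}
A continuous semimartingale $X=x+\int_t^\cdot\beta_sds+M$ on $\bB$ is \emph{admissible} from $(t,x)$ if its martingale part has bracket matrix $\int_t^\cdot c_sds$, with $(\beta_s,c_s)\in\mathbf C(s,X_s)$ $ds\otimes dP$-a.e. We denote by $u^{\bB}[g](t,x)$ the supremum of $\E[g(X_T)]$ over these processes (and set it equal to $\inf g$ if there is none).
\end{definition}

The Hamiltonian $H$ determines $\mathbf C$, being its support function. Consequently, $u^\bB$ dominates the value on $\bB$ of \emph{every} controlled diffusion with Hamiltonian $H$, relaxed or not, whatever the driving Brownian motion. We call $\sup_\bB u^\bB$ the \emph{weak value}.

The following facts are classical.

\begin{proposition}[Lipschitz rewards]\label{lip}
Let $g$ be a Lipschitz reward and $u=u[g]$.
\begin{itemize}
\item[(a)] The function $u$ is continuous, Lipschitz in $x$ uniformly in $t$, and bounded by a constant which depends on $g$ only through $\|g\|_\infty$. It is a viscosity solution of \eqref{vi}, and $u=V[g]$.
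\item[(b)] For $t\le s\le T$, we have $u(t,x)=\sup_{\alpha,\tau}\cE^\alpha_{t,\tau\wedge s}[h(\tau,X_\tau)\one_{\tau<s}+u(s,X_s)\one_{\tau\ge s}]$. For each control $\alpha$, the process $u(s,X_s)$ is an $\cE^\alpha$-supermartingale.
\item[(c)] In the Mayer case, $u^\bB[g]\le u$ for every basis $\bB$.
\end{itemize}
\end{proposition}
For (a) and (b), see \cite{WY,BL,DQS}, together with the comparison method of \cite{CIL}. Assertion (c) is the equality of the relaxed and strong values \cite{ENJ,ET}.

\begin{lemma}\label{red}
\begin{itemize}
\item[(i)] Let $g$ be a u.s.c.\ reward and set $g_n(x):=\sup_{x'}(g(x')-n|x-x'|)$. Then $u[g_n]$ decreases to $V[g]$, which is the greatest bounded u.s.c.\ subsolution with terminal value $g$.
\item[(ii)] For every reward $g$, we have $u[g]=\sup u[g']$ and $V[g]=\sup V[g']$, where $g'$ ranges over the u.s.c.\ rewards below $g$. Moreover $u[g]\le V[g]$ and, in the Mayer case, $u^\bB[g]\le V[g]$.
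\end{itemize}
\end{lemma}

\begin{proof}
(i) The $g_n$ are Lipschitz rewards which decrease to $g$. The decreasing limit of the $u[g_n]$ is u.s.c., equals $g$ at time $T$, and is a subsolution by stability. It dominates $V[g]$ because $u[g_n]=V[g_n]\ge V[g]$.

(ii) Fix $(\alpha,\tau)$. By Lusin's theorem, $g$ is continuous on a compact set $K$ with $P(X_T\notin K)$ as small as we wish. The function equal to $g$ on $K$ and to $h(T,\cdot)$ elsewhere is a u.s.c.\ reward. With \eqref{L2}, this gives the formula for $u$, and the same argument applies to $u^\bB$. For $V$, a subsolution $v$ with $v(T,\cdot)\le g$ competes in $V[g']$ for $g'=v(T,\cdot)\vee h(T,\cdot)$. The inequalities hold for u.s.c.\ rewards by (i) and Proposition \ref{lip}(c), hence for all rewards.
\end{proof}

\begin{remark}\label{heat}
Consider the heat equation with $g\equiv1$, and let $G\subset\R$ be a dense open set of finite measure. The function $v(t,x)=P(x+W_{T-t}\in G)$ is a classical solution for $t<T$, and its upper limit at every point $(T,x)$ is $1$. Yet $v<1$. So requiring equality in the equation, and the terminal condition as an upper limit, does not give uniqueness for second order equations. This is why we compare $u[g]$ with $V[g]$.
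\end{remark}

\section{Characterization of the value function in dimension one}\label{s3}

Until Section \ref{s34}, we suppose that $d=1$. We fix a u.s.c.\ reward $g$ and write
\[
u_n:=u[g_n],\qquad w:=\inf_nu_n=V[g],\qquad \bar\sigma(t,x):=\max_{a\in\bA}|\sigma(t,x,a)|.
\]
Note that $w\ge h$. Our aim is to prove that $u[g]\ge w$.

\subsection{Continuity where some noise is available}

Let $O:=\{(t,x)\in(0,T)\times\R:\bar\sigma(t,x)>0\}$. We use the method of Ishii and Lions \cite{IL}. In dimension one, it needs only one nondegenerate control.

\begin{lemma}\label{cont}
The sequence $(u_n)$ converges to $w$ uniformly on the compact subsets of $O$.
\end{lemma}

\begin{proof}
It suffices to prove equicontinuity near a given point of $O$. Choose $a_0\in\bA$, $\lambda>0$ and $r<1/4$ such that $|\sigma(\cdot,a_0)|^2\ge2\lambda$ on the closed square $Q\subset O$ of half-side $2r$ centered at this point. Let $N\geq 1$ bound all the $|u_n|$. Fix $(t_1,x_1)$ in the concentric square of half-side $r$, and set $q(t,x):=9Nr^{-2}|(t,x)-(t_1,x_1)|^2$. We claim that, for some $L$ independent of $n$ and $(t_1,x_1)$,
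\begin{equation}\label{hold}
u_n(t,x)-u_n(t,y)\le L|x-y|^{1/2}+q(t,x)\quad\text{for }(t,x),(t,y)\in Q.
\end{equation}
Suppose that this fails by an amount $\mu>0$ at some point. Set $\psi(\rho):=L\rho^{1/2}$ and maximize
\[
u_n(t,x)-u_n(s,y)-\psi(|x-y|)-q(t,x)-(t-s)^2/\delta
\]
over $Q\times Q$. At a maximum point, we have $q\le2N$, $\rho:=|x-y|\le4N^2/L^2$ and $(t-s)^2\le2N\delta$. For $L$ large and $\delta$ small, this point is interior, and $\rho>0$ by continuity of $u_n$. Moreover,
\[
u_n(t,x)\ge h(s,y)+L\rho^{1/2}+\mu>h(t,x).
\]
For $L$ large, the second derivative $\psi''(\rho)+\partial_{xx}q$ of the test function at $(t,x)$ is negative. The subsolution property at $(t,x)$, and the supersolution property at $(s,y)$ used with the control $a_0$, give
\[
\frac{2(t-s)}{\delta}\ge-C(1+\psi'(\rho)),\qquad \frac{2(t-s)}{\delta}+\lambda|\psi''(\rho)|\le C(1+\psi'(\rho)),
\]
where $C$ does not depend on $n$, $L$ or $\delta$. Since $|\psi''(\rho)|=\psi'(\rho)/(2\rho)$ and $\psi'(\rho)\ge1$, we get $\lambda\le8C\rho\le32CN^2/L^2$. This is false for $L$ large, which proves \eqref{hold}.

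Taking $(t,x)=(t_1,x_1)$ gives a local H\"older bound in $x$, uniform in $n$. For the time variable, we use Proposition \ref{lip}(b), the inequality $h(s,x)\le u_n(s,x)$ and \eqref{L2}. For $t<s$, they yield
\[
|u_n(t,x)-u_n(s,x)|\le C(s-t)+C\sup_\alpha\Big\||u_n(s,X_s)-u_n(s,x)|+\sup_{t\le v\le s}|h(v,X_v)-h(s,x)|\Big\|_{L^2}.
\]
Near the given point, the right-hand side tends to $0$ with $s-t$, uniformly in $n$.
\end{proof}

\subsection{A local optimality property}

Let $\mathcal D:=\{(t,x):t<T,\ w(t,x)>h(t,x)\}$. The next result is the core of the proof. It involves $w$ itself, and not its lower envelope.

\begin{proposition}\label{local}
For each $(t,x)\in\mathcal D$, there exist $(\alpha^j,\theta_j)\in\cA_t\times\cT_t$, with state processes $X^j$, such that
\begin{equation}\label{step}
\liminf_j\E\theta_j>t\qquad\text{and}\qquad\liminf_j\cE^{\alpha^j}_{t,\theta_j}[w(\theta_j,X^j_{\theta_j})]\ge w(t,x).
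\end{equation}
\end{proposition}

We first introduce some notation. Let $p:=(t,x,w(t,x))$. Let $B$ be the intersection of $[t,T]\times\R^2$ with an open ball centered at $p$, so small that $s<T$ and $y>h(s,x')$ for all $(s,x',y)\in\bar B$. Set $\partial B:=\bar B\setminus B$. Let $\mathcal R$ be the weakly compact set of measures $m=m_s(da)ds$ on $[t,T]\times\bA$ whose first marginal is the Lebesgue measure.

An \emph{arc} is a continuous curve $s\mapsto(s,\varphi_s,y_s)\in\bar B$, defined on an interval $[r,r']$ which may be a single point, such that
\[
y_s\le w(s,\varphi_s)\ \text{ on }[r,r'],\qquad\int_r^{r'}\bar\sigma(s,\varphi_s)ds=0,
\]
and such that, for some $m\in\mathcal R$ and all $s\in[r,r']$,
\begin{equation}\label{arc}
\varphi_s=\varphi_r+\int_r^s\!\!\int_\bA b(v,\varphi_v,a)m_v(da)dv,\qquad y_s=y_r-\int_r^s\!\!\int_\bA f(v,\varphi_v,a,y_v,0)m_v(da)dv .
\end{equation}
Let $\Sigma$ be the set of starting points of the arcs which end on $\partial B$. It is compact, by Ascoli's theorem, the compactness of $\mathcal R$ and the upper semicontinuity of $w$. It contains the points $(s,x',y)\in\partial B$ with $y\le w(s,x')$. By concatenation, \emph{an arc which ends in $\Sigma$ starts in $\Sigma$}.

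\begin{proof}[Proof of Proposition \ref{local}]
$\bullet$ \emph{First case: $p\in\Sigma$.}
There is an arc on $[t,r']$ starting at $p$, with $r'>t$. All the volatilities vanish along it. Let $b^-(s)$ and $b^+(s)$ be the minimum and the maximum of $b(s,\varphi_s,\cdot)$, attained at Borel selections $a^-(s)$ and $a^+(s)$. Set
\[
I:=\{s\in(t,r'):b^-(s)<\dot\varphi_s<b^+(s)\}.
\]
For a control $\alpha$, let $\tilde y$ solve $d\tilde y_s=-f(s,X_s,\alpha_s,\tilde y_s,0)ds$ with $\tilde y_t=w(t,x)$. This process and its derivative are bounded uniformly in $\alpha$. Since $(\tilde y,0)$ follows \eqref{bsde}, we have
\begin{equation}\label{fwd}
w(t,x)=\cE^\alpha_{t,\theta}[\tilde y_\theta]\quad\text{for all }\theta\in\cT_t .
\end{equation}

Suppose that $I$ is negligible. For a.e.\ $s$, the measure $m_s$ is then carried by the compact set $\{a:b(s,\varphi_s,a)=\dot\varphi_s\}$. Select measurably a point $\alpha_s$ of this set which maximizes $f(s,\varphi_s,\cdot,y_s,0)$. Then $X=\varphi$ and $\tilde y\le y\le w(\cdot,\varphi)$ on $[t,r']$. By \eqref{fwd}, property \eqref{step} holds with $\theta_j=r'$.

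Suppose now that $I$ has positive measure, and let $r\in(t,r')$ be a density point of $I$. On $[t,r]$, choose deterministic controls $\alpha^j$ with $\delta_{\alpha^j_s}(da)ds\to m$ (chattering lemma). Since $\sigma(s,\varphi_s,\cdot)=0$, Gronwall's lemma shows that $X^j\to\varphi$ and $\tilde y^j\to y$ uniformly on $[t,r]$, in $L^2$. On $(r,r']$, use the control $a^-$ if $X^j_r>\varphi_r$ and the control $a^+$ otherwise. Let $\theta_j:=r'\wedge\inf\{s\ge r:X^j_s=\varphi_s\}$. After time $r$, the difference $\Delta:=X^j-\varphi$ satisfies
\[
d\Delta_s=(b^\mp(s)-\dot\varphi_s+\lambda_s\Delta_s)ds+\Delta_s\mu_s\cdot dW_s,
\]
where $\lambda$ and $\mu$ are bounded by the Lipschitz constants of $b$ and $\sigma$. Hence
\[
\Delta_s=\Phi_s\Big(\Delta_r+\int_r^s\Phi_v^{-1}(b^\mp(v)-\dot\varphi_v)dv\Big),
\]
where $\Phi>0$ is a stochastic exponential and $\E\sup\Phi$ is bounded uniformly in $j$. The integrand has the sign opposite to $\Delta_r$. For small $\eta>0$, both integrals $\int_r^{r+\eta}|b^\pm-\dot\varphi|dv$ exceed some $c_\eta>0$. So $\theta_j>r+\eta$ implies $|\Delta_r|\sup\Phi\ge c_\eta$. It follows that $\theta_j\to r$ and $\tilde y^j_{\theta_j}-y_{\theta_j}\to0$ in probability. On $\{\theta_j<r'\}$, we have $w(\theta_j,X^j_{\theta_j})=w(\theta_j,\varphi_{\theta_j})\ge y_{\theta_j}$. Now \eqref{step} follows from \eqref{fwd} and \eqref{L2}.

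\medskip
$\bullet$ \emph{Second case: $p\notin\Sigma$.}

\emph{Step 1: a limit of nearly optimal paths.} Choose $(\alpha^n,\tau_n)$ which is $1/n$-optimal for $u_n(t,x)$. Let $X^n$ be the state process and $Y^n$ the corresponding solution of \eqref{bsde}, kept constant after $\tau_n$. Set $\zeta^n_s:=(s,X^n_s,Y^n_s)$, and let $\rho_n$ be the exit time of $\zeta^n$ from $B$. We have $\zeta^n_t\to p$. Also $\rho_n\le\tau_n$, because $\tau_n=T$ or $Y^n_{\tau_n}=h(\tau_n,X^n_{\tau_n})$.

For $\ell\le n$, set $S^{\ell,n}_s:=u_\ell(s\wedge\tau_n,X^n_{s\wedge\tau_n})$. By Lemma \ref{DM}, on $[t,\tau_n]$,
\begin{equation}\label{dec}
dS^{\ell,n}_s=-f(s,X^n_s,\alpha^n_s,S^{\ell,n}_s,Z^{\ell,n}_s)ds+Z^{\ell,n}_s\cdot dW_s-dK^{\ell,n}_s,\qquad|Z^{\ell,n}_s|\le L_\ell\,\bar\sigma(s,X^n_s),
\end{equation}
where $L_\ell$ is the Lipschitz constant of $u_\ell$ in $x$. Since $u_\ell\ge u_n$, the comparison theorem gives $S^{\ell,n}\ge Y^n$. The martingale \eqref{lin} associated with these two processes is therefore nonnegative. Its initial value is at most $u_\ell(t,x)-w(t,x)+1/\ell$, which tends to $0$. By the maximal inequality and the moment bound on $\sup\Gamma^{-1}$, for every $\eta>0$,
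\begin{equation}\label{close}
\lim_{\ell\to\infty}\ \sup_{n\ge\ell}P\Big(\sup_s|S^{\ell,n}_s-Y^n_s|+K^{\ell,n}_{\tau_n}>\eta\Big)=0 .
\end{equation}
The sequence $(X^n)$ is tight in $C([t,T])$. So is $(S^{\ell,n})_n$ for each $\ell$, and hence so is $(Y^n)$, by \eqref{close}. Set $m^n:=\delta_{\alpha^n_s}(da)ds$. Along a subsequence, $(X^n,Y^n,m^n)$ converges in law to some $(X,Y,m)$ with values in $C([t,T])^2\times\mathcal R$. Let $\zeta_s:=(s,X_s,Y_s)$, and let $\rho$ be its exit time from $B$.

For given $s$ and $\ell$, the conditions $\zeta([t,s])\subset B$ and $Y_s>u_\ell(s,X_s)$ define an open set of paths. It has probability $0$ at every rank $n\ge\ell$, hence also in the limit. By continuity, $Y_s\le w(s,X_s)$ on $[t,\rho]$ a.s. In particular, $\zeta_\rho\in\Sigma$ a.s.

\emph{Step 2: almost surely, $\zeta$ is an arc on every closed subinterval of $[t,\rho]$ on which $\bar\sigma(s,X_s)$ vanishes.} Fix rationals $r<r'$ in $(t,T)$. Let $R(X,Y,m)$ be the largest error, over $s\in[r,r']$, in the two equations \eqref{arc} written for $(X,Y,m)$. This functional is continuous. For $\eta,\kappa>0$, the set
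\[
E:=\Big\{R>\eta,\ \max_{[r,r']}\bar\sigma(s,X_s)<\kappa,\ \zeta([t,r'])\subset B\Big\}
\]
is therefore open. On the event $\{(X^n,Y^n,m^n)\in E\}$, we have $r'<\tau_n$, and \eqref{dec} bounds $R$ by
\[
C\sup|S^{\ell,n}-Y^n|+K^{\ell,n}_{\tau_n}+CL_\ell\kappa+\sup_{s\le r'}\Big|\int_r^s\one_{\bar\sigma<\kappa}\,\sigma\,dW\Big|+\sup_{s\le r'}\Big|\int_r^s\one_{\bar\sigma<\kappa}\,Z^{\ell,n}\cdot dW\Big| .
\]
The last three terms have $L^2$-norm at most $C(1+L_\ell)\kappa$. Let $n\to\infty$, then $\kappa\to0$, and then $\ell\to\infty$. By \eqref{close}, we obtain
\[
P\big(R(X,Y,m)>\eta,\ \bar\sigma(s,X_s)=0\text{ on }[r,r'],\ r'<\rho\big)=0 .
\]
Since $\eta$, $r$ and $r'$ are arbitrary, the claim follows by continuity of the paths.

\emph{Step 3: stopping in $O$.} Let $\tau$ be the first time at which $\zeta$ belongs to $\Sigma$. As $\Sigma$ is closed and $p\notin\Sigma$, we have $t<\tau\le\rho$. The function $\bar\sigma(s,X_s)$ cannot vanish on an interval $[r,\tau]$ with $r<\tau$, since Step 2 would then give $\zeta_r\in\Sigma$. Let $2\delta:=\mathrm{dist}(p,\Sigma)$. We conclude that, almost surely, $\zeta$ visits before time $\rho$ the open set
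\[
G:=\{(s,x',y)\in B:\ s>t,\ (s,x')\in O,\ \mathrm{dist}((s,x',y),\Sigma)<\delta\}.
\]
Let $G_j\subset G$ be compact sets whose interiors increase to $G$, and set $\theta_{j,n}:=\rho_n\wedge\inf\{s:\zeta^n_s\in G_j\}$. The paths which visit the interior of $G_j$ before leaving $B$ form an open set. Therefore
\[
\lim_j\liminf_nP(\zeta^n_{\theta_{j,n}}\in G_j)=1 .
\]
For $\theta=\theta_{j,n}$, we have $Y^n_\theta\le u_n(\theta,X^n_\theta)$, and thus
\[
w(t,x)-\tfrac1n\le Y^n_t=\cE^{\alpha^n}_{t,\theta}[Y^n_\theta]\le\cE^{\alpha^n}_{t,\theta}[w(\theta,X^n_\theta)]+C\|(u_n-w)(\theta,X^n_\theta)\|_{L^2}.
\]
By Lemma \ref{cont}, the last term tends to $0$ along a suitable sequence $n=n(j)\to\infty$. Finally, $G$ and $\partial B$ are at distance at least $\delta$ from $p$. Since $(\zeta^n)$ is tight and $\zeta^n_t\to p$, there is $c>0$ such that $P(\theta_{j,n}>t+c)\ge1/2$ for all $j$ and all large $n$. This proves \eqref{step}.
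\end{proof}

\subsection{The characterization theorem}

\begin{theorem}[The value function of a scalar diffusion problem]\label{main1}
Let $d=1$ and let Assumption \ref{H} hold. For every bounded Borel function $g\ge h(T,\cdot)$,
\[
u[g]=V[g]\quad\text{on }[0,T]\times\R .
\]
If $g$ is u.s.c., then $u[g]$ is u.s.c.\ and is the greatest bounded subsolution of \eqref{vi} with terminal value $g$. In the Mayer case, the strong and weak values coincide for every bounded Borel $g$.
\end{theorem}

\begin{proof}
By Lemma \ref{red}, all the assertions follow once we show that $u[g]\ge w$ for a u.s.c.\ reward $g$. Fix $(t,x)$ and $\ve>0$. Say that $(\alpha,\theta)\in\cA_t\times\cT_t$ is \emph{good} if
\[
w(t,x)\le\cE^{\alpha,\ve}_{t,\theta}[w(\theta,X_\theta)].
\]
Say that $(\alpha',\theta')$ \emph{extends} $(\alpha,\theta)$ if $\theta'\ge\theta$ and $\alpha'=\alpha$ on $[t,\theta)$. We use the ordering argument of \cite{BB}. Start from a good pair with $\theta_1=t$. Given $(\alpha^j,\theta_j)$, choose a good extension $(\alpha^{j+1},\theta_{j+1})$ such that $\E\theta_{j+1}$ is within $1/j$ of its supremum over all good extensions. Let $\theta:=\lim\theta_j$, and let $\alpha$ coincide with $\alpha^j$ on $[t,\theta_j)$ for every $j$. For each $n$, the continuity of $u_n\ge w$ gives
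\[
w(t,x)\le\lim_j\cE^{\alpha,\ve}_{t,\theta_j}[u_n(\theta_j,X_{\theta_j})]=\cE^{\alpha,\ve}_{t,\theta}[u_n(\theta,X_\theta)].
\]
Letting $n\to\infty$ shows that $(\alpha,\theta)$ is good. A good extension $(\alpha',\theta')$ of this pair extends every $(\alpha^j,\theta_j)$, and so $\E\theta'\le\E\theta$.

By Proposition \ref{local} and the lower bound in \eqref{gain}, the hypothesis of Lemma \ref{paste} is satisfied. If $P((\theta,X_\theta)\in\mathcal D)>0$, that lemma and the flow property of $\cE^{\alpha',\ve}$ provide a good extension with $\E\theta'>\E\theta$, a contradiction. Hence $w(\theta,X_\theta)=h(\theta,X_\theta)\one_{\theta<T}+g(X_T)\one_{\theta=T}$ a.s. The upper bound in \eqref{gain} now gives $w(t,x)\le u[g](t,x)+C\ve$, and $\ve$ is arbitrary.
\end{proof}

\subsection{Two counterexamples}\label{s34}

\begin{proposition}\label{sharp}
In each of the following classes, there are two Mayer problems with smooth, bounded, time-independent coefficients, the same HJB equation and the same u.s.c.\ reward, whose value functions have different u.s.c.\ envelopes:
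\begin{itemize}
\item[(i)] one-dimensional dynamics with a Poisson process, as in \cite{DQS};
\item[(ii)] two-dimensional diffusions.
\end{itemize}
\end{proposition}

\begin{proof}
In both examples, the control enters only the drift, and does so affinely. Replacing $\bA$ by its convex hull thus leaves the equation unchanged.

(i) Let $N$ be a Poisson process of rate $1$. Let $\chi$ be smooth, positive on $(-1,1)$ and zero elsewhere. Take $dX=\alpha\chi(X)ds+3\,dN$ and $g=\one_{\{3\}}$. Starting in $(-1,1)$, the reward is obtained exactly when there is a single jump and it occurs from the position $0$. If $\bA=\{-1,1\}$, then $X$ has a nonzero derivative a.e.\ before the first jump, and so spends no time at $0$. By the compensation formula, $u=0$ on $[0,T]\times(-1,1)$. If $\bA=[-1,1]$, the control $0$ gives $u(0,0)\ge Te^{-T}$.

(ii) We choose smooth bounded functions as follows. The function $\sigma$ is even, positive on $(-1,1)$ and zero elsewhere. The function $b_0$ is odd and nondecreasing, and equals $1$ on $[1/2,\infty)$. The function $\chi\ge0$ is even, vanishes on $[-1,1]$, and equals $2$ on $[2,\infty)$. The functions $p_1,p_0\ge0$ are Lipschitz, and positive exactly on $(1,2)$ and on $(2,\infty)$ respectively. Consider
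\[
dX=b_0(X)(1-\alpha\chi(X))ds+\sigma(X)dW,\qquad dY=b_0(X)\big(\alpha p_1(|X|)+(1-\alpha)p_0(|X|)\big)ds,
\]
and let $g$ be the indicator of $\{(\pm2,0)\}$. Until the exit time $\tau$ of $X$ from $(-1,1)$, the control has no effect and $Y$ is constant. After $\tau$, the process $X$ does not return to $(-1,1)$, and $Y$ is monotone in the direction of the sign of $X_\tau$. Since $\sigma^2+2xb_0$ has a positive minimum on $[-1,1]$, the expected time to exit is bounded. We choose $T$ such that $P(\tau<T-1)\ge3/4$ for all initial data with $t\le1$ and $|x|<1$.

If $\bA=[0,1]$, use the control $0$ until $|X|=2$, and then the control $1/2$. This gives $u(0,0,0)\ge3/4$.

Now let $\bA=\{0,1\}$. If $y\ne0$, success requires that $X$ exits on one prescribed side. By symmetry and nondegeneracy near $0$, the probability of this tends to $1/2$ as $x\to0$. If $y=0$, success requires that $Y$ stays constant. Then $|X|$ has velocity $1$ a.e.\ on $\{1<|X|<2\}$ and velocity $-1$ a.e.\ on $\{|X|>2\}$. So it reaches $2$ at time $\tau+1$ and must stay there. This is impossible, because the only velocities available there are $\pm1$. Hence success requires $\tau\ge T-1$. Altogether, $u^*(0,0,0)\le1/2$.
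\end{proof}

\section{Dependence of the value on the filtration}\label{s4}

The gaps in Proposition \ref{sharp} come from a lack of convexity. We now construct a gap which persists for the relaxed values $u^\bB$. A basis is called \emph{separable} if $L^1(\Omega,\mathcal G,P)$ is separable. This is the case when $\mathcal G$ is countably generated up to null sets.

\subsection{Martingales on a tripod}

Let $e_1,e_2,e_3$ be unit vectors of $\R^2$ with sum zero, and let $\bT:=\bigcup_i\R_+e_i$. For a planar martingale $M$, we denote by $\langle M\rangle$ the trace of its bracket.

\begin{definition}
Let $\gamma\in(0,1/2)$. A \emph{$\gamma$-spider} on a basis $\bB$ is a continuous $\bT$-valued martingale $(M_s)_{s\le T}$, with $M_0=0$ and $|M|\le1$, such that for some stopping time $\vartheta\le T$,
\[
\langle M\rangle_s=\int_0^{s\wedge\vartheta}|M_v|^{2\gamma}dv .
\]
It is \emph{nontrivial} if $\E|M_T|>0$.
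\end{definition}

A $\gamma$-spider is allowed to wait at the origin. The exponent $\gamma$ can nevertheless be read from the speed at which it leaves.

\begin{lemma}\label{speed}
Let $M$ be a $\gamma$-spider, let $\eta\in(0,1)$, and let $\ve$ run through a geometric sequence tending to $0$. Almost surely, for all small enough $\ve$:
\begin{itemize}
\item[(i)] there is no closed subinterval of $[0,\vartheta]$ of length $\ve^{2-2\gamma-\eta}$ on which $0<|M|\le\ve$;
\item[(ii)] the process $|M|$ never goes from $0$ to $\ve$ within time $\ve^{2-2\gamma+\eta}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $R:=|M|$ and fix a time $s$. On $\{s\le\vartheta,\ 0<R_s\le\ve\}$, let $\tau$ be the minimum of $\vartheta$ and of the first time after $s$ at which $R\in\{0,2\ve\}$. On $[s,\tau]$, the process $M$ stays on one ray, so $R$ is a martingale with $d\langle R\rangle=R^{2\gamma}dv$. By It\^o's formula, $R^{2-2\gamma}$ has the constant drift $(1-\gamma)(1-2\gamma)>0$. Hence $\E[\tau-s\,|\,\mathcal G_s]\le C\ve^{2-2\gamma}$.

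Thus, conditionally on $\mathcal G_s$, the property in (i) persists during a time $2C\ve^{2-2\gamma}$ with probability at most $1/2$. Let $\delta:=\ve^{2-2\gamma-\eta}$. By iteration, the property holds on a given interval $[i\delta/2,(i+1)\delta/2]$ with probability at most $2\exp(-c\ve^{-\eta})$. Every interval of length $\delta$ contains one of these. We conclude by a union bound and the Borel-Cantelli lemma.

(ii) Let $\delta:=\ve^{2-2\gamma+\eta}$. The bracket of the martingale $\int\one_{R\le\ve}dM$ grows at rate at most $\ve^{2\gamma}$. If (ii) fails, this martingale oscillates by at least $\ve$ on one of the intervals $[i\delta,(i+2)\delta]$. By the exponential inequality for martingales, this has probability at most $C\delta^{-1}\exp(-c\ve^{-\eta})$. The Borel-Cantelli lemma applies again.
\end{proof}

\begin{lemma}\label{last}
Let $M$ be a $\gamma$-spider and $M'$ a $\gamma'$-spider on the same basis, with $\gamma\ne\gamma'$. Let $\Lambda$ and $\Lambda'$ be their last zeros in $[0,T]$. Then
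\[
P(\Lambda=\Lambda',\ M_T\ne0,\ M'_T\ne0)=0 .
\]
\end{lemma}

\begin{proof}
We may suppose that $\gamma<\gamma'$. Choose $\eta\in(0,1)$ such that
\begin{equation}\label{eta}
2-2\gamma-\eta>(1+\eta)(2-2\gamma'+\eta).
\end{equation}
Set $R:=|M|$ and $R':=|M'|$, and fix $c>0$. Let $T^1_\ve<T^2_\ve<\dots$ be the times at which $R$ completes an upcrossing from $0$ to $\ve$. Since $R$ is a submartingale bounded by $1$, their expected number is at most $1/\ve$. Let $E_\ve$ be the event that, for some $i$, we have $R'_{T^i_\ve}\le\ve^{1+\eta}$ and $R'$ then reaches $c$ before vanishing. From a stopping time until its next zero, $R'$ is a nonnegative martingale. Therefore
\[
P(E_\ve)\le\frac1\ve\cdot\frac{\ve^{1+\eta}}{c}\longrightarrow0 .
\]
Consider a path in $E:=\{\Lambda=\Lambda',\ R_T>0,\ R'_T\ge c\}$, and let $\ve=2^{-n}$ be small. The first time $T_\ve$ after $\Lambda$ at which $R=\ve$ is one of the $T^i_\ve$. It precedes $\vartheta$, because $M$ is constant after $\vartheta$. By Lemma \ref{speed}(i), $T_\ve-\Lambda\le\ve^{2-2\gamma-\eta}$. Since $R'_\Lambda=0$, inequality \eqref{eta} and Lemma \ref{speed}(ii), applied to $M'$ at the level $\ve^{1+\eta}$, give $R'_{T_\ve}\le\ve^{1+\eta}$. After $T_\ve$, the process $R'$ reaches $c$ and does not vanish. So $E\subset\liminf_nE_{2^{-n}}$ up to a null set, and $P(E)=0$.
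\end{proof}

The passage from distinct last zeros to a lower bound on the distance follows the idea of \cite{T1,BEKSY}. This is where three rays are needed.

\begin{theorem}[Spiders with different exponents stay apart]\label{apart}
Let $M$ be a $\gamma$-spider and $M'$ a $\gamma'$-spider on the same basis, with $\gamma\ne\gamma'$. Then
\[
\E|M_T|\le3\,\E|M_T-M'_T| .
\]
Consequently, a separable basis carries a nontrivial $\gamma$-spider for at most countably many $\gamma$.
\end{theorem}

\begin{proof}
Set $e(x):=x/|x|$ and $e(0):=0$. Let $\Lambda_s$ be the last zero of $M$ before $s$. Each martingale $e_i\cdot M$ has the same zeros as $M$. By the balayage formula \cite[VI.4]{RY}, the process $J_{\Lambda_s}\,e_i\cdot M_s$ is a martingale for every bounded predictable $J$. Take $J=\one_{e(M')=e_i}$ and sum over $i$. Doing the same with $M$ and $M'$ exchanged, we find that
\[
\Psi:=e(M'_\Lambda)\cdot M_T+e(M_{\Lambda'})\cdot M'_T
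\]
has mean zero. Write $R:=|M_T|$, $R':=|M'_T|$ and $D:=|M_T-M'_T|$. The two terms of $\Psi$ are always at least $-R/2$ and $-R'/2$ respectively.

Suppose that $M_T$ and $M'_T$ lie on the same open ray. By Lemma \ref{last}, $\Lambda\ne\Lambda'$ a.s. If $\Lambda'<\Lambda$, then $e(M'_\Lambda)=e(M'_T)=e(M_T)$, and so $\Psi\ge R-R'/2$. If $\Lambda<\Lambda'$, then $\Psi\ge R'-R/2$ in the same way. In both cases, $\Psi\ge R/2-D$.

Otherwise $D\ge\max(R,R')$, and so $\Psi\ge-(R+R')/2\ge R/2-3D/2$.

Thus $\Psi\ge R/2-3D/2$ a.s., and the inequality follows by taking expectations. For the last assertion, suppose that there are uncountably many such exponents. Then uncountably many of the spiders satisfy $\E|M_T|\ge c$ for the same $c>0$. Their terminal values are $c/3$ apart in $L^1$, which is therefore not separable.
\end{proof}

\subsection{A value function which no separable basis attains}

\begin{theorem}\label{main2}
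Let $\eta\in(0,1)$. There is a Mayer problem in $\R^5$, with a horizon $T>2$, a compact convex control set, bounded $C^\infty$ coefficients $b(t,\mathbf x,a)$ and $\sigma(t,\mathbf x,a)$ with bounded derivatives, and $g=\one_K$ with $K$ compact, which has the following properties.
\begin{itemize}
\item[(i)] On a nonempty open set $U\subset(0,1)\times\R^5$, we have $V[g]\ge\sup_\bB u^\bB[g]\ge1-\eta$.
\item[(ii)] For every separable basis $\bB$, there is a countable set $\mathcal N\subset\R$ such that $u^\bB[g](t,\mathbf x)=0$ whenever $t\le1$ and the fifth coordinate of $\mathbf x$ is not in $\mathcal N$.
\item[(iii)] If the filtration of $\bB$ is the augmented filtration of a finite-dimensional Brownian motion, then $u^\bB[g]=0$ on $[0,1]\times\R^5$. In particular, $u[g]^*=0$ on $U$.
\end{itemize}
\end{theorem}

\begin{proof}
$\bullet$ \emph{The problem.} Let $T:=2+3/\eta$ and $I:=[1/8,1/4]$. The state is $\mathbf x=(x,y,\gamma)\in\R^2\times\R^2\times\R$. The control is $a=(a_1,a_2,a_3)$, where each $a_i$ lies in the closed unit disc. Let $F$ be the set of those $(t,x,\gamma,a)$ which satisfy at least one of the following conditions:
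\begin{itemize}
\item[--] $t\le1$;
\item[--] $1\le t\le2$ and $x=0$;
\item[--] $t\ge2$, $\gamma\in I$, $x\in\bT$, $|x|\le1$, $a_1=0$ and $a_2=|x|^\gamma e(x)$;
\item[--] $t\ge2$, $x\in\{e_1,e_2,e_3\}$ and $a_1=a_2=0$.
\end{itemize}
This set is closed. It is therefore the zero set of a bounded $C^\infty$ function $\phi$ with bounded derivatives. Let $\chi\ge0$ be smooth, with support in $[1/2,1]$ and integral $1$. The dynamics are
\[
dX=a_1\,ds+a_2\,dW^0,\qquad dY=\chi(s)a_3\,ds+\phi(s,X,\gamma,a)\,dW',\qquad d\gamma=0,
\]
where $W^0$ and $W'$ are independent Brownian motions of dimensions $1$ and $2$. The target is
\[
K:=\{e_1,e_2,e_3\}\times\{0\}\times I .
\]

$\bullet$ \emph{Proof of (i).} Let $U:=\{0<t<1/2,\ |x|<1/2,\ |y|<1,\ 1/8<\gamma<1/4\}$. From a point of $U$, the drifts bring $X$ and $Y$ to $0$ by time $1$. We keep them there until time $2$.

Let $N$ be a Walsh Brownian motion on $\bT$ with equal weights, started at $0$ (see \cite{BPY}). Then $|N|$ is a reflected Brownian motion, and $N=\int e(N)d\beta$ for a real Brownian motion $\beta$. The time change of $N$ by the inverse of $\int|N|^{-2\gamma}ds$ is a weak solution of $dX=|X|^\gamma e(X)dW^0$. We follow this solution from time $2$ until $|X|=1$, and then use the control $0$. Along this trajectory $\phi$ vanishes, so $Y$ stays at $0$. By the formula for the Green function of reflected Brownian motion, the expected time needed to reach $|X|=1$ is
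\[
\int_0^12(1-r)r^{-2\gamma}dr\le\frac83 .
\]
By Markov's inequality, the final state is in $K$ with probability at least $1-\eta$. The inequality involving $V[g]$ is Lemma \ref{red}(ii).

$\bullet$ \emph{Proof of (ii) and (iii).} Let $t\le1$. Let $(X,Y,\gamma)$ be admissible on $\bB$ from $(t,\mathbf x)$, and suppose that it ends in $K$ with positive probability. Then $\gamma\in I$. We show that $\bB$ carries a nontrivial $\gamma$-spider.

On $[1,T]$, the process $Y$ has no drift. Its bracket matrix is $\int q_sds$ times the identity, where $q_s$ is a convex combination of values of $\phi^2(s,X_s,\gamma,\cdot)$. Hence, on an extension of the space, $Y_s=Y_1+\tilde W(\int_1^sq_vdv)$ for a planar Brownian motion $\tilde W$ independent of $Y_1$ (see \cite[V.2]{RY}). A planar Brownian motion does not visit a given point at a positive time. So $\int_1^Tq_sds=0$ a.s.\ on $\{Y_T=0\}$. Set
\[
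\vartheta_0:=T\wedge\inf\Big\{s\ge1:\int_1^sq_vdv>0\Big\}.
\]
Then $\vartheta_0=T$ a.s.\ on the event of success.

For a.e.\ $s\in(1,\vartheta_0)$, we have $q_s=0$. The characteristics of the process are then a convex combination of those of controls $a$ with $(s,X_s,\gamma,a)\in F$. Therefore, on $\{\vartheta_0>2\}$, we have $X_2=0$, and on $[2,\vartheta_0]$ the process $X$ stays in $\bT\cap\{|x|\le1\}$, has no drift, and satisfies $d\langle X\rangle=|X|^{2\gamma}ds$ while $|X|<1$. Define
\[
\vartheta:=\vartheta_0\wedge\inf\{s\ge2:|X_s|=1\},\qquad M_s:=X_{(s\vee2)\wedge\vartheta}-X_{2\wedge\vartheta}.
\]
Then $M$ is a $\gamma$-spider, and $|M_T|=1$ on the event of success.

Assertion (ii) now follows from Theorem \ref{apart}. Assertion (iii) follows from Tsirelson's theorem \cite{T1,BEKSY}, which states that in a Brownian filtration every continuous $\bT$-valued martingale started at $0$ is identically $0$.
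\end{proof}

\begin{remark}
The exceptional set in (ii) cannot be removed. Given countably many exponents, the product of the bases built in the proof of (i) is separable, and its value is at least $1-\eta$ at all the points of $U$ having these exponents. Beyond Theorem \ref{main1}, which excludes dimension one, we do not determine the smallest dimension in which the phenomenon of Theorem \ref{main2} occurs.
\end{remark}

\appendix
\section{Appendix}

We prove the two lemmas used in Section \ref{s3}, with the notation of that section.

\begin{lemma}\label{DM}
Let $\alpha\in\cA_t$ and $S_s:=u_\ell(s,X_s)$. Then
\[
dS_s=-f(s,X_s,\alpha_s,S_s,Z_s)ds+Z_s\cdot dW_s-dK_s,
\]
where $K$ is continuous, nondecreasing and square integrable, $K_t=0$, and $|Z_s|\le L_\ell|\sigma(s,X_s,\alpha_s)|$ $ds\otimes dP$-a.e.
\end{lemma}

\begin{proof}
By Proposition \ref{lip}, $S$ is a bounded continuous $\cE^\alpha$-supermartingale. Peng's nonlinear Doob-Meyer theorem \cite{P} gives the decomposition, with $Z$ and $K_T$ square integrable. The process $K$ is continuous because $S$ is. For $s<s'$, the Lipschitz property gives
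\[
\mathrm{Var}(S_{s'}\,|\,\mathcal F_s)\le L_\ell^2\,\mathrm{Var}(X_{s'}\,|\,\mathcal F_s),
\]
where $(\mathcal F_s)$ is the underlying filtration. Sum these inequalities over a partition of $[r,r']$, integrate over an event $E\in\mathcal F_r$, and let the mesh tend to $0$. The finite variation parts of $S$ and $X$ are continuous with square integrable variation, so they do not contribute. We obtain $\E[\one_E\int_r^{r'}|Z|^2ds]\le L_\ell^2\,\E[\one_E\int_r^{r'}|\sigma|^2ds]$. The sets $E\times(r,r']$ form a semiring which generates the predictable $\sigma$-algebra, and the bound follows.
\end{proof}

The next lemma adapts to stopping times the selection and splitting arguments of \cite[Section 3]{DQS}.

\begin{lemma}\label{paste}
Let $\ve>0$. Suppose that, for every initial point $(s,x')\in\mathcal D$, there is $(\alpha,\theta)\in\cA_s\times\cT_s$ with $\E\theta>s$ and $w(s,x')\le\cE^{\alpha,\ve}_{s,\theta}[w(\theta,X_\theta)]$. Then, for any initial point $(t,x)$, every $(\alpha,\theta)\in\cA_t\times\cT_t$ with $P((\theta,X_\theta)\in\mathcal D)>0$ has an extension $(\alpha',\theta')$, with state process $X'$, such that
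\[
\E\theta'>\E\theta\qquad\text{and}\qquad w(\theta,X_\theta)\le\cE^{\alpha',\ve}_{\theta,\theta'}[w(\theta',X'_{\theta'})]\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
With the $L^1$-distances, $\mathcal U:=\cA_0\times\cT_0$ is a Polish space. Given $(s,x')$ and $\pi=(\beta,\vartheta)\in\mathcal U$, evaluate $\beta$ and $\vartheta$ on the shifted Brownian motion $W_{s+\cdot}-W_s$. Use this control from time $s$, and stop at $\tau:=(s+\vartheta)\wedge T$. Every element of $\cA_s\times\cT_s$ arises in this way. Let $J_n(s,x',\pi)$ be the resulting value of $\cE^{\beta,\ve}_{s,\tau}[u_n(\tau,X_\tau)]$.

After the time shift, $s$ is only a parameter in the coefficients. So $J_n$ is continuous, by the stability of forward and backward equations. The function $J:=\inf_nJ_n$ is Borel. By \eqref{L2}, it is given by the same expression with $w$ in place of $u_n$. By hypothesis, the Borel set
\[
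\{(s,x',\pi)\in\mathcal D\times\mathcal U:\ \E\vartheta>0,\ J(s,x',\pi)\ge w(s,x')\}
\]
projects onto $\mathcal D$. The Jankov-von Neumann theorem \cite[Proposition 7.49]{BS} provides a universally measurable selection $\pi(s,x')$. We make it Borel by changing it on a set which is null for the law of $(\theta,X_\theta)$. Outside $\mathcal D$, we take $\vartheta=0$ and a constant control.

The parameter $\Pi:=(\theta,X_\theta,\pi(\theta,X_\theta))$ is $\mathcal F_\theta$-measurable, and the Brownian motion $W^\theta:=W_{\theta+\cdot}-W_\theta$ is independent of $\mathcal F_\theta$. Consider the above system driven by $W^\theta$, with an $\mathcal F_\theta$-measurable parameter. If this parameter takes countably many values, the control and the stopping time are well defined, and the backward equation has initial value $J_n$ evaluated at the parameter. Now approximate $\Pi$ uniformly by such parameters. The corresponding controls and stopping times are Cauchy in $L^1$, and their limits define an extension $(\alpha',\theta')$ of $(\alpha,\theta)$. By stability and the continuity of $J_n$,
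\[
\cE^{\alpha',\ve}_{\theta,\theta'}[u_n(\theta',X'_{\theta'})]=J_n(\Pi)\quad\text{a.s.}
\]
Letting $n\to\infty$ gives $\cE^{\alpha',\ve}_{\theta,\theta'}[w(\theta',X'_{\theta'})]=J(\Pi)\ge w(\theta,X_\theta)$. On the event $\{(\theta,X_\theta)\in\mathcal D\}$, we have $P(\theta'>\theta\,|\,\mathcal F_\theta)>0$. Hence $\E\theta'>\E\theta$.
\end{proof}

\end{document}
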